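# Counting and uniform random generation of acyclic digraphs with given degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed acyclic graphs describe the structure of Bayesian networks, citation networks and other systems with a causal order. A natural null model for such a structure fixes the numbers of parents and children of every node and is otherwise uniform. Without acyclicity, this model is counted and sampled by pairing half-arcs at random. For supercritical degrees, however, a random pairing is acyclic with exponentially small probability. Here we determine this probability, and hence the number of acyclic digraphs, up to a constant factor for every bounded degree sequence with a positive fraction of sources and sinks. The exponential term solves a variational problem over regions of the unit square. It is accompanied by a stretched exponential, given by the first zero of the Airy function and an integral along an algebraic curve. The proof provides an exactly uniform sampler with a linear expected number of steps. Finally we show that for supercritical degrees the longest path of a uniform graph on $n$ nodes has order $n^{2/3}$.

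## 1 Introduction

Directed acyclic graphs (DAGs) represent dependence in graphical models and precedence in many observed networks. To decide whether a feature of such a network is remarkable, one compares it with random DAGs sharing its basic statistics, above all its degrees. For sparse graphs which may contain cycles, the configuration model gives both a counting formula and a sampler (Bender and Canfield 1978; Bollobás 1980; see Greenhill et al. 2026 for digraphs). We develop a counterpart for DAGs.

Robinson (1973) counted labelled DAGs, and Kuipers and Moffa (2015) turned the recursive removal of sources, or outpoints, into a uniform sampler. Talvitie et al. (2019) extended exact sampling to weights on parent sets, and Gabryelski et al. (2026) gave an optimal sampler for unrestricted DAGs. Kuipers and Moffa also treat a limit on the parents, or on the children. When both degrees are prescribed, a recursion needs an index for each degree pair, so the exponent in its polynomial cost grows with the number of pairs. Markov chains can incorporate degree restrictions (Ide and Cozman 2002), but leave the question of convergence. Karrer and Newman (2009) obtain a fast sampler by also fixing a topological order, which changes the distribution. For unbounded degrees, even deciding whether a DAG exists is NP-complete (Hartung and Nichterlein 2015).

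Asymptotic results are known for related models. Dovgal et al. (2024) found the probability that a sparse binomial random digraph is acyclic, and it contains a stretched exponential of Airy type. Such terms also occur for compacted and relaxed trees (Elvey Price et al. 2021; Ghosh Dastidar and Wallner 2024) and tree-child networks (Fuchs et al. 2021; Pons Viver 2026). Constraints on one side of the degrees lead to parking functions (Priez 2015; Gruda and Peled 2026). For general two-sided degree sequences we know of no earlier determination even of the exponential order.

In this work we count these DAGs up to a constant factor (Theorem 1), sample them exactly in a linear expected number of steps (Theorem 7) and find the order of their longest path (Theorem 8). We borrow two analytic ideas. One is to exchange a curved barrier for a penalty on the area under a walk, as in Groeneboom (1989) and Ferrari and Spohn (2005). The other is to bound a recursion on both sides by perturbed Airy functions, as in Elvey Price et al. (2021). Here the appropriate change of measure must first be found, and the drift of the walk depends on the random numbers of nodes of each type that remain.

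## 2 Acyclic digraphs with given degrees

A degree sequence $\mathbf d$ gives each node $v\in\{1,\dots,n\}$ a *type* $(i_v,o_v)\ne(0,0)$, its in-degree and out-degree, with $\sum i_v=\sum o_v=m$. A node is a *source* if $i_v=0$, a *sink* if $o_v=0$, and *inner* otherwise. Let $a_{\mathbf d}$ be the number of labelled DAGs, without parallel arcs, having these degrees. Put
$$\nu=\frac1m\sum_v i_vo_v .$$
Unrestricted random digraphs acquire a giant strong component as $\nu$ passes 1 (Cooper and Frieze 2004).

Let $m_+$ be the total degree of the sources and $m_-$ that of the sinks. Fix $\Delta$ and $\varepsilon>0$, and call $\mathbf d$ *admissible* if all $i_v,o_v\le\Delta$ and $m_\pm\ge\varepsilon m$. Positive constants $c,C$, and those implicit in $O$ and $\asymp$, depend only on $\Delta$ and $\varepsilon$. We take $n$ large in terms of these.

A *profile* is a nonincreasing function $y:[0,1]\to[0,1]$ with positive integral, considered up to null sets. We identify it with the region $D$ below its graph, of area $|D|$. For nodes other than sources set
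$$\mu_v=\int_0^1 i_vs^{i_v-1}y(s)^{o_v}\,ds ,$$
which is 1 for sinks. With $N=m/|D|$, define
$$\Psi(D)=|D|^{-m}\prod_{v\text{ inner}}\mu_v,\qquad P(s,y)=\frac1N\sum_{v\text{ inner}}\frac{i_vo_v\,s^{i_v-1}y^{o_v-1}}{\mu_v}. \tag{1}$$
The profile is *balanced* if $D=\{(s,y)\in[0,1]^2:P(s,y)\le1\}$. This amounts to at most $\Delta^2$ equations for the coefficients of $P$. Let $s_1=\sup\{s:y(s)=1\}$, and let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 1.** *Every degree sequence and every profile satisfy $a_{\mathbf d}\le m!\,\Psi(D)/\prod_v i_v!\,o_v!$. If $\mathbf d$ is admissible, then $\Psi$ has a unique minimiser $D$, which is the unique balanced profile, and*
$$a_{\mathbf d}\asymp\frac{m!}{\prod_v i_v!\,o_v!}\;\Psi(D)\;e^{-\omega\kappa}\;\beta ,$$
*where*
$$\kappa=\Big(\frac N2\Big)^{1/3}\int_{s_1}^1\Big(\frac{P_s^2}{P_y}\Big)^{1/3}ds,\qquad \beta=n^{-1/3}+(1-\nu)_+ .$$
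*The partial derivatives are evaluated at $(s,y(s))$. For $\nu\le1$ we have $\Psi(D)=1$ and $\kappa=0$.*

The estimate is uniform over admissible sequences, including those near $\nu=1$.

### 2.1 The optimal profile

**Lemma 2.** *For admissible $\mathbf d$, the minimiser of $\Psi$ exists and is the only balanced profile. It is the whole square exactly when $\nu\le1$. It satisfies*
$$N\asymp n,\qquad \mu_v\asymp1,\qquad s_1\ge m_+/N,\qquad y(1)\ge m_-/N .$$
*If $\nu\ge1-\varepsilon/2$, then $P_s\asymp P_y\asymp1$ on each fixed square $[c,1]^2$.*

*Proof.* For any profile let $r=\sup_s s\,y(s)$, so that $r\le|D|\le r(1+\log(1/r))$. We have $\mu_v\ge s^{i_v}y(s)^{o_v}$ for every $s$. The in-degrees and the out-degrees of the inner nodes each sum to at most $(1-\varepsilon)m$. Hence
$$\Psi^{1/m}\ge \frac{r^{-\varepsilon}}{1+\log(1/r)} .$$
The square has $\Psi=1$, so only profiles with $r\ge c$ compete. For these, $|D|\asymp\mu_v\asymp1$, and Helly's selection theorem gives a minimiser $y$.

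Let $y^*$ be the upper boundary of $\{P\le1\}$ in the square. The derivative of $\log\Psi$ along the segment from $y$ to $y^*$ is
$$N\int_0^1\big(P(s,y(s))-1\big)\big(y^*(s)-y(s)\big)\,ds .$$
Since $P$ has nonnegative coefficients, the integrand is negative unless $y(s)=y^*(s)$ or $P(s,\cdot)\equiv1$. The latter holds for only finitely many $s$: the average of $P$ over $D$ is the number of inner nodes divided by $m$, so $P\not\equiv1$. Thus the minimiser is balanced.

For any balanced profile,
$$\int_0^1y(s)\big(P(s,y(s))-1\big)ds=\iint_D\partial_y\big(y(P-1)\big)=-\frac{m_+}N .$$
The integrand on the left vanishes for $s>s_1$ and is at least $-1$, so $s_1\ge m_+/N$. Exchanging the coordinates gives $y(1)\ge m_-/N$. Appendix A deduces from these bounds that there is only one balanced profile. For the square $P(1,1)=\nu$, so it is balanced exactly when $\nu\le1$.

Finally, the sums of $i_v(o_v-1)$ and $(i_v-1)o_v$ over inner nodes are $(\nu-1)m+m_-$ and $(\nu-1)m+m_+$. Both are at least $\varepsilon m/2$ when $\nu\ge1-\varepsilon/2$, which gives the last claim. ∎

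For $\nu>1$, the optimal profile therefore equals 1 on $[0,s_1]$ and follows the curve $P=1$ on $[s_1,1]$. There it is smooth, with uniformly bounded derivatives.

### 2.2 Illustration of the formula

Suppose every inner node has two parents and two children, and $1<\nu<2$. Then $P$ is a multiple of $sy$, so $D=\{sy\le e^{-u}\}$ for some $u>0$. We find $|D|=(1+u)e^{-u}$ and $\mu_v=(1+2u)e^{-2u}$. Balance gives $u=(\nu-1)/(2-\nu)$, and hence
$$\frac{\log\Psi}{m}=\frac{\nu-1}2+\frac\nu4\log\nu+\Big(1-\frac\nu4\Big)\log(2-\nu),\qquad \kappa=\Big(\frac m2\Big)^{1/3}\frac{\nu-1}{(2-\nu)^{2/3}} .$$
At $\nu=3/2$, rejecting random pairings until one is acyclic would take more than $e^{0.031m}$ attempts on average.

## 3 Enumeration method

Give each node $i_v$ labelled in-stubs and $o_v$ labelled out-stubs. A *configuration* is one of the $m!$ pairings of out-stubs with in-stubs. Each DAG without parallel arcs comes from $\prod i_v!\,o_v!$ configurations. Let $p_{\mathbf d}$ be the fraction of configurations which are acyclic, allowing parallel arcs for now.

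### 3.1 Removing arcs one at a time

We use the topological sorting procedure of Kahn (1962). Put the out-stubs of the sources in a queue, in a fixed order. Repeatedly remove the first out-stub and record the in-stub paired with it. When all in-stubs of a node have been recorded, append its out-stubs to the queue. All $m$ in-stubs are recorded exactly when the configuration is acyclic.

The recorded list determines the configuration, since the queue can be rebuilt from it. Acyclic configurations are thus in bijection with the orderings of the in-stubs for which the queue is nonempty before every step.

Describe an ordering by distinct *positions* in $[0,1]$ for the in-stubs. The position $s_v$ of a node other than a source is the largest position of its in-stubs. The queue length at position $s$ is
$$W=\#\{\text{in-stubs with position}>s\}-\sum_{v:\,s_v>s}o_v. \tag{2}$$
Let $\mathcal S$ be the event that $W\ge1$ immediately below the position of every in-stub.

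### 3.2 Change of measure

Independent positions $u_1,\dots,u_m$ with density $y/|D|$ give a uniform ordering, whatever the profile. Therefore
$$p_{\mathbf d}=|D|^{-m}\int_{\mathcal S}\prod_{j=1}^m y(u_j)\,du .$$
On $\mathcal S$, each out-stub of an inner node $v$ is paired with an in-stub above $s_v$. Hence $\prod_jy(u_j)\le\prod_{v\text{ inner}}y(s_v)^{o_v}$. Integrating over all positions gives $p_{\mathbf d}\le\Psi(D)$, which is the first assertion of Theorem 1.

From now on $\mathbf d$ is admissible and $D$ is optimal. Let $Q$ be the law on positions with density $\prod_{v\text{ inner}}y(s_v)^{o_v}/\mu_v$. Under $Q$ the nodes are independent. The position $s_v$ has density $i_vs^{i_v-1}y(s)^{o_v}/\mu_v$, and given $s_v$ the other in-stubs of $v$ are independent and uniform on $[0,s_v]$.

Put $\gamma=-y'/y$. This vanishes below $s_1$ and equals $P_s/(yP_y)\asymp1$ above it. Since $\log y(u)=-\int_0^u\gamma$, equation (2) gives the exact identity
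$$p_{\mathbf d}=\Psi(D)\,\mathbb E_Q\Big[\exp\Big(-\int_0^1\gamma W\,ds\Big);\ \mathcal S\Big]. \tag{3}$$
Let $\pi$ be the probability law proportional to $1_{\mathcal S}\,e^{-\int\gamma W}Q$. Under $\pi$ the configuration is uniform among the acyclic ones.

### 3.3 Reading the positions in reverse

We scan downwards from $s=1$, using *time* $t=1-s$. Let the vector $Y(t)$ list the number of nodes of each type with $i\ge1$ that have not yet been met. Its last coordinate counts the *pending* in-stubs, which have not been met although their node has.

Under $Q$ this is a Markov process. Each coordinate $\ell$ causes jumps at rate $h_\ell(t)Y_\ell$, which change $Y$ by $e_\ell$ and $W$ by $w_\ell$:

- A node of type $(i,o)$ is met with hazard $h_\ell=s^{i-1}y(s)^o/\int_0^s u^{i-1}y(u)^o\,du$. It creates $i-1$ pending stubs, and $w_\ell=1-o$.
- A pending stub is met with hazard $h_\ell=1/s$, and $w_\ell=1$.

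Initially $W=0$. A jump which leaves $W\le0$ is *fatal*, and the process is *alive* until such a jump occurs. The event $\mathcal S$ says that it stays alive.

Set $s_0=m_+/(2N)$, $T=1-s_1$ and $T_0=1-s_0$, so that $T+c\le T_0\le1-c$. On $[0,T_0]$ the hazards are bounded and Lipschitz, and the total jump rate is $O(n)$.

Write $\bar Y=\mathbb E_QY$. The expected density of in-stubs at $s$ is
$$\sum_{v:\,i_v\ge1}\frac{i_v}{\mu_v}\Big(s^{i_v-1}y(s)^{o_v}+(i_v-1)\int_s^1u^{i_v-2}y(u)^{o_v}du\Big).$$
Its derivative is $NPy'=Ny'$, by balance, and its integral is $m=N|D|$. It therefore equals $Ny(s)$. It follows that
$$\sum_\ell w_\ell h_\ell\bar Y_\ell=Ny(1-P),\qquad \sigma^2:=\sum_\ell w_\ell^2h_\ell\bar Y_\ell=Ny(1-P)+Ny^2P_y. \tag{4}$$
The actual drift $b=\sum w_\ell h_\ell Y_\ell$ and variance rate $\sum w_\ell^2h_\ell Y_\ell$ differ from these by $O(|Y-\bar Y|)$. In particular, balance makes the mean drift vanish throughout $[0,T]$.

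For a function $f$ of time and state, write $\nabla_\ell f$ for its change under jump $\ell$, and put
$$\mathcal Af=\partial_tf+\sum_\ell h_\ell Y_\ell\,\nabla_\ell f .$$
The rates are linear in $Y$, so $\mathcal A(Y-\bar Y)=O(|Y-\bar Y|)$. Let $U=1+|Y-\bar Y|^2/n$. Then $\mathcal AU\le CU$ and $\nabla_\ell U=O(\sqrt{U/n})=O(1)$. Taking $\xi(t)=e^{-Ct}$ with $C$ large therefore gives
$$\mathcal A\,e^{\xi U}\le0\qquad\text{on }[0,T_0]. \tag{5}$$

Call a state *quiet* if $|Y-\bar Y|\le\sqrt n\log n$. By (5) and the maximal inequality, starting from a quiet state,
$$|Y-\bar Y|\le n^{3/5}\ \text{ until }T_0,\quad\text{except with probability }e^{-cn^{1/5}}. \tag{6}$$

The number of in-stubs below $s_0$ is a linear function of $Y(T_0)$ with mean $m_+/2$. If $|Y(T_0)-\bar Y(T_0)|=o(n)$, it follows that $W\ge m_+/4$ at all later times. In that case survival until $T_0$ implies $\mathcal S$.

## 4 Large DAGs

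For $\nu>1$, define on $[0,T]$
$$\lambda=(\sigma^2\gamma^2/2)^{1/3},\qquad \delta=\gamma/\lambda,\qquad x=\delta W .$$
Then $\sigma^2\delta^2/2=\lambda$ and $\gamma W=\lambda x$. By (4), $\int_0^T\lambda\,dt=\kappa$. Lemma 2 gives $\delta\asymp n^{-1/3}$ and $\lambda_-\le\lambda\le\lambda_+$, where $\lambda_\pm$ are fixed positive multiples of $n^{1/3}$. The logarithmic time derivatives of $\sigma$ and $\delta$ are bounded. Put
$$M_t=1\{\text{alive at }t\}\,\exp\Big(-\int_0^t\lambda(x-\omega)\Big).$$
For $\nu\le1$ we have $T=0$ and $M_T=1$. In both cases (3) reads $p_{\mathbf d}=\Psi e^{-\omega\kappa}\,\mathbb E_Q[M_T;\mathcal S]$.

**Proposition 3.** $\mathbb E_Q[M_T;\mathcal S]\asymp\beta$.

We prove this in the next three subsections. Let $\mathcal Lf=\mathcal Af-\lambda(x-\omega)f$. Let $\mathcal L^\circ$ be the same operator with $f$ replaced by zero after a fatal jump. By Dynkin's formula, $M_tf$ is a supermartingale if $\mathcal L^\circ f\le0$ and a submartingale if $\mathcal L^\circ f\ge0$. All our test functions are Lipschitz in time, so these inequalities are only needed for almost every $t$.

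### 4.1 Airy test functions

Let $\nu>1$, and define
$$K(t)=e^{\omega\lambda_+(T-t)},\qquad \Theta=\frac{K(t)\,e^{\xi U}}{nK(0)} .$$
For $W\ge0$ we have $\mathcal LK\le0$ and, by (5), $\mathcal L\Theta\le0$.

Call a state *tame* if $|Y-\bar Y|<\Lambda n^{2/3}$. We choose the constant $\Lambda$ so large that $e^{\xi U}\ge nK(0)$ in every other state, at all times up to $T_0$. Thus $\Theta\ge K$ outside the tame states.

Let $F(x)=\mathrm{Ai}(x-\omega)/\mathrm{Ai}'(-\omega)$. Then $F''=(x-\omega)F$, $F(0)=0$, $F'(0)=1$, and $F>0$ on $(0,\infty)$. The function and its derivatives decay faster than any exponential as $x\to\infty$. Put
$$\theta=\frac{b}{\sigma^2\delta},\qquad \Phi=e^{-\theta x}F(x),\qquad G=1-e^{-kx}.$$
The factor $e^{-\theta x}$ compensates for the random drift. In tame states $\theta=O(1)$.

**Lemma 4.** *There are constants $k,B,C_1$ such that, in tame states with $W\ge0$ and $t\le T$,*
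$$|\mathcal L\Phi+\lambda\theta^2\Phi|\le C_1,\qquad \mathcal LG\le\lambda(B\Phi-3).$$

*Proof.* A jump changes $x$ by $\delta w_\ell$ and $\theta$ by $O(n^{-2/3})$. By (4), $\theta$ is $n^{-2/3}$ times a linear form in $Y-\bar Y$ with bounded Lipschitz coefficients. Hence $\mathcal A\theta=O(1)$. Also $\partial_tx=O(x)$, and the variance rate is $\sigma^2+O(n^{2/3})$.

Let $f(x,\theta)$ be either $\Phi$ or $G$. Its derivatives up to order three are bounded for $x\ge-1$ and bounded $\theta$, as is $xf_x$. Expand each jump to second order in $x$ and first order in $\theta$. The remainder is $O(1/n)$ and the total rate is $O(n)$. Since $b\delta=2\lambda\theta$, we obtain
$$\mathcal Lf=\lambda\big[f_{xx}+2\theta f_x-(x-\omega)f\big]+O(1).$$

For $f=\Phi$ the bracket equals $-\theta^2\Phi$. For $f=G$ it equals
$$-k(k-2\theta)e^{-kx}-(x-\omega)G .$$
With $k$ large, this is at most $-4$ on $[0,1/k]$ and on $[8,\infty)$. Between these intervals it is at most $\omega$, while $\Phi\ge c$. It is therefore at most $B\Phi-4$ for a suitable $B$, and $\lambda\to\infty$ absorbs the error term. ∎

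### 4.2 Upper bound

Continue with $\nu>1$. For constants $C_2\ge C_1$ and $C_3\ge1$, put
$$\eta(t)=\frac{C_2}{\lambda_-}+e^{-\lambda_-(T-t)},\qquad \zeta(t)=\frac{\eta(t)-e^{-\lambda_-T}}4,\qquad \alpha(t)=C_3\exp\Big(B\lambda_+\int_t^T\eta\Big),$$
and
$$H=\alpha\,(\Phi+\eta G+\zeta).$$
Since $\int_0^T\eta=O(n^{-1/3})$, we have $\alpha\asymp1$. We also have $\eta'\le\lambda\eta$, $\zeta\le\eta/4$, $0\le G\le1$ and $\omega<3$. In tame states Lemma 4 gives
$$\alpha^{-1}\mathcal LH\le C_1+\lambda\eta(B\Phi-3)+\eta'+\zeta'+\omega\lambda\zeta-B\lambda_+\eta\Phi\le C_1-\lambda\eta\le0 .$$

After a fatal jump from a tame state, $x=O(n^{-1/3})$. Hence $\Phi+\eta G\ge-Cn^{-1/3}$, with $C$ independent of $C_2$ because $\eta\le2$ for large $n$. As $\zeta\ge C_2/(4\lambda_-)$, a large $C_2$ makes $H\ge0$ there. Consequently
$$\mathcal L^\circ H\le0\ \text{ in tame states},\qquad H(0)=\alpha(0)\zeta(0)=O(n^{-1/3}), \tag{7}$$
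where $H(0)$ denotes the value in the initial state.

**The case $T\ge n^{-1/3}$.** Here $\zeta(T)\ge c$, so we can choose $C_3$ such that $H\ge1$ at time $T$. To cover all states, let $\psi(u)=1-(1-u)_+^2$ and put
$$H^*=K\,\psi(u),\qquad u=(H+\Theta)/K .$$
This is a concave function of the pair $(H+\Theta,K)$, homogeneous of degree one. Therefore
$$\mathcal L^\circ H^*\le\psi'(u)\,\mathcal L^\circ(H+\Theta)+\big(\psi(u)-u\psi'(u)\big)\,\mathcal L^\circ K .$$
Both coefficients are nonnegative, and the first vanishes outside the tame states. Using also $\psi(u)\le2u$, we have shown that in all alive states
$$\mathcal L^\circ H^*\le0,\qquad H^*=1\text{ at time }T,\qquad H^*(0)=O(n^{-1/3}). \tag{8}$$
Thus $\mathbb E_QM_T=O(n^{-1/3})$. The same construction works with any earlier terminal time, so
$$\mathbb E_QM_t=O(n^{-1/3})\qquad(n^{-1/3}\le t\le T). \tag{9}$$

**The case $T<n^{-1/3}$, including $\nu\le1$.** Here $M_T\le C$, and it suffices to prove
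$$Q(\text{alive at time }n^{-1/3})=O(\beta). \tag{10}$$
We may assume that $\beta$ is below a small constant. Stop the process when it dies or the bound in (6) fails. By (4) and Lemma 2, up to time $n^{-1/3}$ the drift is at most $Cn\beta$ and the variance rate is at least $cn$. For a large constant $k_1$, with $k_1\beta\Delta\le1$, we get
$$\mathcal Ae^{-k_1\beta W}\ge(ck_1^2-Ck_1)\,n\beta^2e^{-k_1\beta W}\ge n^{1/3}e^{-k_1\beta W}.$$
So $1-\exp(-n^{1/3}t-k_1\beta(W+\Delta))$ is a nonnegative supermartingale. It starts at $O(\beta)$, and is at least $1-1/e$ at time $n^{-1/3}$ if the process has not been stopped. This proves (10).

### 4.3 Lower bound

We first treat survival once the area penalty has ended. Let $t_0=\max(T,1/n)$.

**Lemma 5.** *From a quiet state with $W\ge1$ at time $t_0$, the probability of staying alive is at least $c\min(1,\beta W)$.*

*Proof.* Stop if the bound in (6) fails. The test functions below are bounded, so this causes an error $o(\beta)$. It suffices to survive until $T_0$.

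As long as $b\ge cn\beta$, the function $1-e^{-c'\beta W}$ is a submartingale for a small enough constant $c'$. It is at most 1, and at most 0 after a fatal jump. If the drift bound holds until $T_0$, this function is therefore a lower bound for the survival probability. When $1-\nu\ge n^{-1/3}$, (4) gives the drift bound from the start, and we are done.

Otherwise $\beta\asymp n^{-1/3}$, and Lemma 2 gives $1-P(s,1)\ge c(s_1-s)$ on $[s_0,s_1]$. The drift bound then holds from time $t_0+n^{-1/3}$ onwards. Before that time, $|b|=O(n^{2/3})$ and the variance rate is of order $n$.

Take a smooth nondecreasing function $g$ which equals $e^{k_2u}-1$ for $u\le1$ and is constant for $u\ge2$. For a large constant $k_2$, Taylor expansion gives $\mathcal Ag(\beta W)\ge0$ when $\beta W\le1$. It gives $\mathcal Ag(\beta W)\ge-Cn^{1/3}g(\beta W)$ otherwise. Also $g\le0$ after a fatal jump. Thus the expectation of $1\{\text{alive}\}\,g(\beta W)$ loses at most a constant factor during this interval. Since $g(u)\asymp1-e^{-c'u}\asymp\min(1,u)$ for $u>0$, the lemma follows. ∎

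With probability at least $c$, exactly one jump occurs in $[0,1/n]$ and it meets a sink. The state is then quiet with $W=1$, and the accumulated weight is of order one. If $T\le1/n$, Lemma 5 completes the proof of Proposition 3.

Suppose now that $T>1/n$. The remaining difficulty is the term $-\lambda\theta^2\Phi$ in Lemma 4, which we could discard in the upper bound. To control it, we remove from $Y-\bar Y$ the part correlated with $W$. Put
$$r(t)=\sigma^{-2}\sum_\ell h_\ell\bar Y_\ell w_\ell e_\ell,\qquad Z=\frac{Y-\bar Y-rW}{\sqrt n}.$$
The vector $r$ is bounded and Lipschitz, and
$$\sum_\ell h_\ell\bar Y_\ell\,w_\ell\,\nabla_\ell Z=0. \tag{11}$$
Let
$$f=\Phi-\eta_0G,\qquad \eta_0=(C_1+1)/\lambda_-,\qquad \chi=\exp\big(-\rho(t)(1+|Z|^2)\big),$$
where the bounded function $\rho\ge1$ is chosen below.

Consider a quiet state in which $f>0$. The decay of $F$ forces $x=O(\log n)$, so $Z=(Y-\bar Y)/\sqrt n+o(1)$. Hence $\theta=o(1)$ and $\lambda\theta^2\le C(1+|Z|^2)$. Substituting $\Phi=f+\eta_0G$ in Lemma 4 gives
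$$\mathcal Lf\ge-\lambda(\theta^2+B\eta_0)f+\lambda\eta_0(3-\theta^2-B\eta_0)-C_1\ge-C(1+|Z|^2)f+1. \tag{12}$$

Next, $\mathcal AZ=O(1+|Z|)$ and $\nabla_\ell Z=O(n^{-1/2})$, so $\mathcal A|Z|^2\le C(1+|Z|^2)$. By convexity of the exponential,
$$\mathcal A\chi\ge(-\rho'-C\rho)(1+|Z|^2)\chi. \tag{13}$$

For the cross term we use
$$\nabla_\ell f=\delta w_\ell f_x+O(n^{-2/3}),\qquad \nabla_\ell\chi=\chi\Big(-2\rho\langle Z,\nabla_\ell Z\rangle+O\Big(\frac{\log^2n}n\Big)\Big).$$
By (11), the product of the leading terms sums to zero when the rates are evaluated at $\bar Y$. The actual rates differ from these by $O(\sqrt n\log n)$. Consequently
$$\sum_\ell h_\ell Y_\ell\,\nabla_\ell\chi\,\nabla_\ell f=O(n^{-1/6}\log n)\,\chi. \tag{14}$$

Choose $\rho(T)=1$ and $\rho'=-C(\rho+1)$, with $C$ large. The product rule and (12)–(14) give $\mathcal L(\chi f)\ge0$ in quiet states with $f>0$. After a fatal jump, $f=x(1+o(1))\le0$. Passing to the positive part, we conclude that $\mathcal L^\circ(\chi f)_+\ge0$ in all quiet states with $W\ge1$.

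On the starting event above, $\chi f\ge cn^{-1/3}$ at time $1/n$. Continue from this event until the time $\tau$ at which the process leaves the quiet states or reaches $T$. Optional stopping gives
$$\mathbb E_Q[M_\tau(\chi f)_+]\ge cn^{-1/3}.$$

If the process leaves the quiet states with $f>0$, then $|Z|\ge\frac12\log n$, and so $(\chi f)_+\le e^{-(\log n)^2/4}H$. By (7), these paths contribute $o(n^{-1/3})$. On the other paths $\tau=T$ and
$$(\chi f)_+\le\Phi\le C\min(1,n^{-1/3}W).$$
Lemma 5 now gives $\mathbb E_Q[M_T;\mathcal S]\ge cn^{-1/3}$. This proves Proposition 3. ∎

In particular, since $\kappa=O(n^{1/3})$,
$$\frac{d\pi}{dQ}\le1_{\mathcal S}\exp\Big(Cn^{1/3}-\int\gamma W\Big). \tag{15}$$

### 4.4 Excluding parallel arcs

The next lemma, together with Proposition 3, completes the proof of Theorem 1.

**Lemma 6.** *A uniform acyclic configuration has no parallel arcs with probability at least $c$.*

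*Proof.* Consider topological orders with all sources first and all sinks last. A *cut* splits such an order into an initial part containing the sources and a final part containing the sinks. Call a configuration *wide* if it has such an order in which every cut is crossed by at least $c_0n$ arcs, for a small constant $c_0$.

By Hoeffding's inequality, except with $Q$-probability $e^{-cn}$, at most $3m_+/4$ in-stubs and at least $cn$ sinks have position below $s_0$. By (15) this also holds with $\pi$-probability $1-o(1)$. Order the inner nodes by position. A cut below $s_0$ is crossed by at least $m_+/4$ arcs from sources. A cut above $s_0$ is crossed by all arcs into the sinks with position below $s_0$. So almost all acyclic configurations are wide.

Let $A_j$ count the wide configurations whose arcs join exactly $m-j$ distinct pairs. In such a configuration choose an arc $u\to v$ which has a parallel copy, in at least $j$ ways, and fix a cut which it crosses. At least $c_0n-2\Delta^2$ arcs $u'\to v'$ cross this cut with neither $u\to v'$ nor $u'\to v$ present. Exchange the heads of the two arcs.

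The order remains topological and its cut sizes are unchanged. The result is therefore counted by $A_{j-1}$ or $A_{j-2}$. It still contains an arc $u\to v$, so the exchange can be reversed in at most $m\Delta^2$ ways. Hence $jA_j\le C(A_{j-1}+A_{j-2})$, with $A_{-1}=0$. Comparison with the coefficients of $\exp(Cz+Cz^2/2)$ gives $\sum_jA_j=O(A_0)$. ∎

## 5 Sampling method

The upper bound is explicit and loses only a constant factor, so it can serve as the envelope of a rejection sampler.

**Theorem 7.** *For fixed $\Delta$ and $\varepsilon$, there is an algorithm which, given an admissible sequence with $n$ sufficiently large, returns an exactly uniform DAG with those degrees. It uses $O(n)$ steps in expectation, each involving a bounded number of evaluations of explicit real functions. It can be implemented with fair coins, preserving exact uniformity, in $n(\log n)^{O(1)}$ expected bit operations.*

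### 5.1 Generating the jumps

Suppose first that $T\ge n^{-1/3}$. We run the Doob transform of the process by $H^*$ on $[0,T]$:

1. Perform each nonfatal jump $\ell$ at rate $h_\ell Y_\ell\,(H^*+\nabla_\ell H^*)/H^*$.
2. Abandon the attempt at rate $-\mathcal L^\circ H^*/H^*$, which is nonnegative by (8).

The sum of all these rates is
$$\sum_\ell h_\ell Y_\ell+\lambda(x-\omega)-\partial_t\log H^*. \tag{16}$$
In the density of a completed path, the ratios of $H^*$ at the jumps cancel against the integral of the last term of (16), leaving only the endpoint values. Since $H^*=1$ at time $T$, completed paths have the subprobability law
$$M_T\,Q/H^*(0). \tag{17}$$

If $T<n^{-1/3}$, we instead run the original process until time $n^{-1/3}$. We abandon the attempt at a fatal jump, and also at rate $\gamma W$.

### 5.2 Reconstructing the DAG

For a completed path, assign to each jump a uniformly chosen eligible node or pending stub. When a node is met, also choose uniformly which of its in-stubs is met. The remaining in-stubs lie where $y=1$, so we put them in a uniformly random order. We then rebuild the configuration as in Section 3.1. If $\mathcal S$ fails or there are parallel arcs, we start again.

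By (3) and (17), an attempt returns every acyclic configuration without parallel arcs with the same probability. The same holds in the case $T<n^{-1/3}$, where the weight in (3) is applied directly. The output is therefore exactly uniform.

### 5.3 Computational complexity

The total rate (16) is $O(n)$. Indeed $W\le m$, and $\partial_t\log H^*$ is a convex combination of the logarithmic time derivatives of $K$, $\Theta$ and $H$, with $H$ occurring only in tame states. The first two are $O(n)$. In tame states $\partial_tH=O(n^{1/3})$ and $H\ge cn^{-1/3}$.

We can thus simulate an attempt by thinning a Poisson process of rate $Cn$. Reconstruction takes $O(n)$ further steps. For $T\ge n^{-1/3}$, an attempt succeeds with probability at least $c$, by (8), Proposition 3 and Lemma 6. For $T<n^{-1/3}$, it succeeds with probability at least $c\beta$, and by (10) its expected cost is $O(n^{2/3}+n\beta)=O(n\beta)$. In both cases the expected total is $O(n)$. Either method works when $T\asymp n^{-1/3}$, so the choice between them needs only an approximation to $T$.

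It remains to consider finite precision. By Appendix A, the profile and the integrals defining $h_\ell$ and $\bar Y$ can be evaluated to $q$ binary digits in $(q+\log n)^{O(1)}$ operations. The same then holds for the rates. Large exponentials are kept in floating point form. The function $\Phi$ is needed only for bounded $\theta$. It is negligible for $x>C(q+\log n)$ and is otherwise evaluated by its power series.

Generate the Poisson points separately in intervals of length $1/n$, revealing their digits on demand. Each thinning decision compares a fresh uniform variable with a bounded number of thresholds. Refine both until the comparison is certain. More than $q$ digits of the thresholds are needed with probability $O(2^{-q})$, so each decision is exact and has expected cost $(\log n)^{O(1)}$. This proves Theorem 7. ∎

## 6 Longest paths

Orienting a graph of bounded degree by a uniformly random order of its nodes produces only short directed paths. There are at most $n(2\Delta)^j$ paths of length $j$, and each is increasing with probability $1/(j+1)!$. The longest therefore has length $o(\log n)$ with high probability. Uniform DAGs with supercritical degrees are very different.

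**Theorem 8.** *Let $\mathbf d$ be admissible with $\nu\ge1+\varepsilon$, and let $L$ be the length of the longest directed path in a uniform DAG with these degrees. Then $L\ge cn^{2/3}$ with probability $1-o(1)$. For every $R>0$, the probability that $L\ge Rn^{2/3}$ is at most $C/R+o(1)$.*

*Proof.* By Lemma 6 we may work under $\pi$. Since $|D|\ge s_1$ and $\mu_v\le1$, we have $1=P(s_1,1)\ge\nu s_1^\Delta$. Hence $T\ge c$.

Divide the out-stubs into generations. The first is the initial queue, and each later one consists of the stubs appended while its predecessor is processed. Then $L$ is the number of nonempty generations.

*Lower bound.* Divide $[s_1,1]$ into $J=\lfloor c_1n^{2/3}\rfloor$ equal intervals. By (15), with probability $1-o(1)$ we have $\int_0^TW\,dt\le Cn^{1/3}$. In at least three quarters of the intervals, therefore, $W\le C_4n^{1/3}$ somewhere in the lower half, with $C_4$ independent of $c_1$.

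With probability $1-o(1)$, at least three quarters of the intervals also have $cn/J$ or more in-stubs in their upper half, with $c$ independent of $c_1$. Otherwise some $\lceil J/4\rceil$ upper halves would together contain less than half their expected number. By Hoeffding's inequality this has $Q$-probability at most $2^Je^{-cn}$, and (15) applies.

Choose $c_1$ so that $cn/J>C_4n^{1/3}$. In an interval with both properties an entire queue is processed, so a generation ends there. Thus $L\ge J/2$.

*Upper bound.* Let $W_j$ be the queue length before step $j$ of the sorting procedure, which is the value of $W$ after the corresponding jump. While a generation of size $z$ is processed, $W_j\le\Delta z$. Hence $L\le\Delta\sum_j1/W_j$.

By Proposition 3, $d\pi/dQ\le Cn^{1/3}M_T$. By (5), the process leaves the tame states before $T_0$ with $Q$-probability at most $e/(nK(0))$. Since $M_T\le K(0)$, this has $\pi$-probability $o(1)$. It suffices to show that, on the remaining paths, $\sum_j1/W_j$ has expectation $O(n^{2/3})$.

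On these paths the intervals $[0,n^{-1/3}]$ and $[T,T+Cn^{-1/3}]$ contain $O(n^{2/3})$ jumps, because the number of jumps so far is an affine function of $Y$.

After a nonfatal jump at time $t\in[n^{-1/3},T]$, the conditional expectation of $M_T$ over tame continuations is at most $M_tH$, by (7). Moreover $H\le C\eta(t)W$. By (9), these jumps contribute at most
$$Cn^{1/3}\int_{n^{-1/3}}^Tn\,\eta(t)\,\mathbb E_QM_t\,dt=O(n^{2/3}).$$

For $T+Cn^{-1/3}\le t\le T_0$ with $C$ large, tame states have $b\ge n^{2/3}$. For small $c$, the function $g=e^{-cn^{-1/3}W}$ then satisfies $\mathcal Ag\le-c'n^{1/3}g$. By Dynkin's formula, the $Q$-expected time spent here alive and tame with $W\le2n^{1/3}$ is $O(n^{-1/3})$, uniformly in the state at time $T$. Together with (9), this bounds the expected number of these jumps with $W_j\le n^{1/3}$ by $O(n^{2/3})$.

All other jumps have $W_j>n^{1/3}$ and contribute at most $mn^{-1/3}$. Markov's inequality completes the proof. ∎

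## 7 Conclusions

For bounded degree sequences with a positive fraction of sources and sinks, a single algebraic curve determines the number of DAGs up to a constant factor. The same curve removes the drift from the queue in topological sorting. This gives an exact sampler with a linear expected number of steps, however many degree pairs occur.

We have not identified the constant factor. The constants in the sampler depend on $\Delta$ and $\varepsilon$ and have not been optimised. The bound by $\Psi$ holds for every degree sequence, and it remains open how accurate it is for heavy-tailed degrees, or when sources or sinks are rare.

## Appendix A Uniqueness and computation of the profile

For each inner type $\tau=(i,o)$, let $p_\tau$ be the number of nodes of that type divided by $m$. Then
$$J_p:=\frac{\log\Psi}m=\sum_\tau p_\tau\log\mu_\tau-\log|D|,\qquad P=\sum_\tau z_\tau\,io\,s^{i-1}y^{o-1},\qquad z_\tau=\frac{p_\tau|D|}{\mu_\tau}.$$
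These expressions, and the notion of balance, make sense for real $p_\tau\ge0$.

Let $D$ and $\tilde D$ be balanced for $p$ and $\tilde p$, where $\sum ip_\tau$ and $\sum i\tilde p_\tau$ are at most $1-\varepsilon/2$. Suppose both profiles equal 1 on $[0,c_0]$ and are at least $c_0$ everywhere. We show that they coincide if $p=\tilde p$, and that
$$|z-\tilde z|\le C|p-\tilde p|, \tag{18}$$
where constants may now also depend on $c_0$.

Reparametrise each profile by area, setting $u=|D|^{-1}\int_0^sy$ and $g(u)=\log y(s)$. Conversely, every bounded nonincreasing $g\le0$ defines a profile through $ds=|D|e^{-g}du$, where $|D|^{-1}=\int e^{-g}$. Changing variables gives
$$J_p(g)=\sum_\tau p_\tau\log\int_{[0,1]^i}e^{\,o\,g(\max_ju_j)-\sum_jg(u_j)}\,du+\Big(1-\sum_\tau ip_\tau\Big)\log\int_0^1e^{-g}.$$
Every term is convex in $g$. Along the segment from $g$ to $\tilde g$, the second derivative of the last logarithm is the variance of $\tilde g-g$ under a density of order one. Since $\tilde g-g$ vanishes on $[0,c_0]$, this variance is at least $c\|\tilde g-g\|_2^2$.

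The quantities $\mu_\tau$ and $|D|$ are Lipschitz in $g$, for the $L^2$ norm, along this segment. When $D$ is changed to another region $D'$, the part of the change of $J_p$ which is linear in these quantities is
$$|D|^{-1}\iint(P-1)(1_{D'}-1_D).$$
This is nonnegative by balance. So the derivative at the start of the segment is nonnegative, and
$$J_p(\tilde g)-J_p(g)\ge c\|\tilde g-g\|_2^2 .$$
Adding the corresponding inequality for $\tilde p$ yields
$$c\|\tilde g-g\|_2^2\le\sum_\tau(p_\tau-\tilde p_\tau)(\log\tilde\mu_\tau-\log\mu_\tau)\le C|p-\tilde p|\,\|\tilde g-g\|_2 .$$
This proves (18), and also the uniqueness used in Lemma 2.

For $\nu\le1$ the profile is the square and nothing needs computing. For $\nu>1$, Lemma 2 places the coefficient vector $z$ in a fixed rational polytope, given by
$$0\le z_\tau\le C,\qquad \sum(i-1)z_\tau\ge c,\qquad \sum(o-1)z_\tau\ge c,\qquad P(c,1)\le1,\qquad P(1,c)\le1 .$$
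For each $z$ in this polytope, the region $D_z=\{P\le1\}$ is balanced for the proportions $p_\tau(z)=z_\tau\mu_\tau(D_z)/|D_z|$.

On the curved boundary of $D_z$, both $P_s$ and $P_y$ are bounded below. Hence $p(z)$ is Lipschitz, and the boundary extends analytically to a complex neighbourhood of fixed size. Taylor expansion on a bounded number of intervals evaluates the boundary, $p(z)$ and the integrals of Section 3.3 to $q$ digits in time polynomial in $q$.

To solve $p(z)=p$, subdivide dyadically. In each cube meeting the polytope, evaluate $p(z)$ at one point of the intersection. Discard the cube if the distance to $p$ exceeds a sufficiently large constant times its side length. The cube containing the solution is never discarded. By (18), only a bounded number of cubes survive at each level, and all lie within a constant number of side lengths of the solution. We therefore obtain $q$ digits of $z$ in $(q+\log n)^{O(1)}$ operations.
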